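# The Sample Complexity of Dimension Estimation with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Real data seldom lie entirely on a manifold. Dimension estimators depend on the rare pairs of nearby points, so a few stray points can mislead them. We determine what such points cost. Suppose that the manifold has reach at least one and volume at most $V$, and that a fraction $\varepsilon$ of the distribution, bounded away from one half, is arbitrary. We prove that the number of samples needed to find the dimension is of order
$$\sqrt V+\frac{\varepsilon V}{\ln(e+\varepsilon^2V)},$$
with constants independent of the ambient dimension. In particular, $O(V/\ln V)$ points suffice with 49% outliers, although at this sample size almost no point of the manifold need have a neighbor within unit distance. The estimator lets local estimates vote with weights of both signs. The lower bound applies to all estimators, even on connected, nearly uniformly sampled manifolds. If the outliers are placed after the sample has been seen, the order becomes $\sqrt V+\varepsilon V$.

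## 1. Introduction

Many learning methods escape the curse of dimensionality when the data lie on a low-dimensional manifold, and many of them must be told its dimension. Farahmand, Szepesvári and Audibert (2007) began the finite-sample study of estimating it. Their algorithm computes a local estimate at each data point from two nearest-neighbor distances, and combines the results by averaging or voting. It is *manifold-adaptive*: the number of samples it needs does not depend on the dimension $D$ of the surrounding space. They closed by asking whether manifold learning can survive noise.

We study this question for outliers, allowing a fraction $\varepsilon$ of the data to be arbitrary. Outliers need not be scattered. They may be near-duplicates, or come from another source with a low-dimensional structure of its own.

The difficulty of the problem is governed by the volume $V$ of the manifold in units of its reach.[^1] This is roughly the number of nearly flat patches, and it is typically exponential in the intrinsic dimension. Nearest-neighbor voting needs several points in a typical patch, hence of order $V$ samples. Counting close pairs needs only about $\sqrt V$. However, one repeated point of mass well above $V^{-1/2}$ produces more close pairs than the whole manifold.

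In this paper we find the sample complexity up to constant factors, simultaneously in $V$ and $\varepsilon$, in the three standard models of contamination. Our algorithms use only distances and remain manifold-adaptive for every fixed contamination level below one half. They also estimate the share of each dimension in a union of manifolds with the optimal order of samples.

Pair counting is due to Grassberger and Procaccia (1983). Eckmann and Ruelle (1992) argued heuristically for its square-root law, and Grillet and Souto (2022) proved explicit bounds of order $\sqrt V$ for clean uniform samples. Kim et al. (2019) and Block et al. (2022) also treat clean samples. Lim et al. (2021) analyzed local PCA under small bounded noise, using at least order $V$ points. Genovese et al. (2012) and Aamari and Levrard (2018) reconstruct a manifold of known dimension among uniformly scattered outliers. Haro et al. (2006) proposed a method for data of mixed dimension. We know of no earlier matching bounds for dimension estimation with arbitrary outliers.

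Our closest technical sources concern discrete distributions. Weights of alternating sign go back to Good and Toulmin (1956). The gain of a logarithm through polynomial approximation, and the corresponding lower bounds through moment matching, are due to Valiant and Valiant (2011), Orlitsky et al. (2016) and Wu and Yang (2019). For tolerant testing on $V$ symbols, Canonne et al. (2022) obtained a formula like ours, up to a logarithmic factor. Canonne et al. (2023) separated oblivious from adaptive outliers in Gaussian mean testing. Two obstacles are specific to manifolds. Neighborhoods overlap, so in high ambient dimension one outlier can influence a constant fraction of the votes. Also, the patches of a connected manifold cannot be chosen independently in a lower bound.

## 2. Algorithm

Let the data be i.i.d. from a distribution $P$ on a separable metric space $(\mathcal X,\rho)$, for example $\mathbb R^D$. Balls $B(x,r)$ are closed. We are given a bound $\bar d$ on the unknown dimension $d$. For now we are also given a radius $r$ below which the mass of a ball on the manifold scales like the $d$th power of its radius.

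Imagine that every point $x$ could draw $K$ independent neighbors from $P(\cdot\mid B(x,r))$. If the closest one is at distance $\hat r$, then $(\hat r/r)^d\approx1/K$. This suggests
$$\hat d(x)=\frac{\ln K}{\ln(r/\hat r)}.\tag{1}$$
This is the local estimate of Farahmand et al. with the mass ratio 2 replaced by a large constant. The change makes it insensitive to constant-factor distortions of the masses.

With far fewer than $V$ samples, the ball is nearly always empty, and the points that do have neighbors may be almost all outliers. We correct for this by giving a point with $m$ neighbors a weight $g(m)$. For an odd integer $L\ge1$ let
$$p(\theta)=\prod_{k=1}^{L-1}\Big(1-\frac{\theta}{4L\sin^2(k\pi/L)}\Big),\qquad g(m)=1-p^{(m)}(0).\tag{2}$$
Thus $g(0)=0$ and $g(m)=1$ for $m\ge L$. For large $L$ we have $g(1)\approx L/12$ and $g(2)\approx-L^2/180$. The expected weight never exceeds one, and it is close to one once the expected number of neighbors is well above $1/L$.

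Split the data into centers $X_1,\dots,X_n$, a pilot batch $\mathcal Z$, and neighbor batches $\mathcal Y_1,\dots,\mathcal Y_K$. The batches have independent Poisson$(n)$ sizes, so they are independent Poisson processes with intensity $nP$.[^2] Let $N_k(x)$ be the number of points of $\mathcal Y_k$ in $B(x,r)$. For an interval $J\subset[0,1]$ put
$$\sigma_k(x,J)=g(N_k(x))\,\frac{\#\{y\in\mathcal Y_k:\rho(x,y)/r\in J\}}{N_k(x)},$$
with value zero if $N_k(x)=0$.

Large weights are useful only if they average out, which fails when many centers share a neighbor. The cone argument of Stone (1977) would limit such sharing, but on the outliers it costs a factor exponential in $D$. Instead, the pilot batch screens the centers. For a constant $\Gamma$ let
$$w(x)=\mathbb I\big\{\mathcal Z(B(x,2r))\le\Gamma\,(\mathcal Z(B(x,r))+1)\big\},$$
where $\mathcal Z(B)$ counts the pilot points in $B$. Our basic statistic is
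$$U(J)=\frac1n\sum_{i=1}^n w(X_i)\prod_{k=1}^K\sigma_k(X_i,J).\tag{3}$$

When outliers are few we take $K=1$ and average. With a constant $R$, and $[\cdot]$ denoting rounding,
$$\hat d_{\rm avg}=\left[\frac{\ln\big(U([0,1])/U([0,1/R])\big)}{\ln R}\right].\tag{4}$$
If this is undefined we return 1.

When outliers are many we take $K$ large and vote. Let $u_j=K^{-1/(j+1/2)}$. The estimate (1) rounds to $j$ when $\hat r/r\in(u_{j-1},u_j]$, so we define
$$T_j=U((u_{j-1},1])-U((u_j,1]),\qquad \hat d_{\rm vote}=\operatorname*{arg\,max}_{1\le j\le\bar d}T_j.\tag{5}$$

For averaging, $L$ is the largest odd integer with $e^{8KL}\le\varepsilon n$. For voting, it is the largest odd integer with $e^{8KL}\le n$. If there is none, $L=1$. Both estimators use $O(n^2)$ distance evaluations, and neither needs to know $V$.

## 3. Main Results

The upper bounds need only the following condition on the clean distribution $\mu$. Fix $\Lambda\ge1$ and $r_0>0$.

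**Assumption 1.** *For every $x\in\operatorname{supp}\mu$ we have $\mu(B(x,r_0))\ge1/V$, and*
$$\Lambda^{-1}(s/t)^d\le\frac{\mu(B(x,s))}{\mu(B(x,t))}\le\Lambda(s/t)^d\qquad(0<s\le t\le r_0).$$

We call such a $\mu$ *$(d,V)$-regular*, and we run the algorithms with any $r\in[r_0/16,r_0/8]$. The assumption of Farahmand et al. implies this one, with $\Lambda=3$ and $V=2/(\eta_{\min}r_0^d)$ for small enough $r_0$.

The lower bounds hold on a much smaller class. Let $\mathcal M(V)$ consist of the distributions on smooth, compact, connected submanifolds of $\mathbb R^D$ without boundary, of dimension $1\le d\le\bar d$, reach at least 1 and volume at most $V$, whose density is within a factor 2 of the uniform density. On such a manifold, a ball of radius $s\le1/2$ has volume between $cs^d$ and $Cs^d$, with constants depending only on $d$ (Grillet and Souto, 2022, Corollary 3.4). Hence these distributions are $(d,CV)$-regular with $r_0=1/2$ and $\Lambda=\Lambda(\bar d)$.

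We consider three models of contamination.

- In *Huber's model* (Huber, 1964), the data are i.i.d. from $(1-\varepsilon)\mu+\varepsilon Q$ with $Q$ arbitrary.
- In the more general *total variation model*, they are i.i.d. from any $P$ with $\mathrm{TV}(P,\mu)\le\varepsilon$.
- In the *adaptive model*, an adversary inspects a clean sample and replaces at most a fraction $\varepsilon$ of it.

Let $n^*(V,\varepsilon)$ be the smallest sample size at which some estimator returns $d$ with probability at least $2/3$, for every $\mu\in\mathcal M(V)$ and every allowed contamination.

**Theorem 1.** *Fix $\bar d\ge2$ and $\gamma\in(0,1/2)$. For all $D\ge4$, $V\ge V_0$ and $0\le\varepsilon\le1/2-\gamma$,*
$$n^*(V,\varepsilon)\asymp\sqrt V+\frac{\varepsilon V}{\ln(e+\varepsilon^2V)}\tag{6}$$
*in Huber's model and in the total variation model, and*
$$n^*(V,\varepsilon)\asymp\sqrt V+\varepsilon V\tag{7}$$
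*in the adaptive model. The implied constants and $V_0$ depend only on $\bar d$ and $\gamma$.*

*The upper bounds hold for all $(d,V)$-regular distributions with $d\le\bar d$ on any separable metric space, with constants depending also on $\Lambda$. The lower bounds hold for deciding between any two dimensions $d$ and $d+1\le\bar d$, provided $D\ge2d+2$.*

The order (6) is attained by $\hat d_{\rm avg}$ when $\varepsilon$ is below a constant, and by $\hat d_{\rm vote}$ otherwise. In the i.i.d. models, the majority over $O(\ln(1/\delta))$ independent runs has error probability at most $\delta$.

Thus outliers are free up to $\varepsilon\asymp V^{-1/2}$, while any fixed fraction of them nearly squares the sample size. The limit $1/2$ cannot be reached, since an equal mixture of two manifolds is a contamination of either.

The upper bounds also tolerate small displacements of all the inliers. Let $\mu'$ arise by moving a draw from $\mu$ by at most $\Delta$. Each $x'\in\operatorname{supp}\mu'$ is within $2\Delta$ of some $x\in\operatorname{supp}\mu$, and
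$$\mu(B(x,s-3\Delta))\le\mu'(B(x',s))\le\mu(B(x,s+3\Delta)).$$
So $\mu'$ satisfies Assumption 1 at radii in $[6\Delta,r_0/2]$, with $\Lambda$ and $V$ multiplied by constants. The proof of Theorem 1 uses only radii above a constant multiple of $r_0$, and therefore applies when $\Delta/r_0$ is below a constant.

Voting yields more than a winner, and it can find its own radius.

**Theorem 2.** *Fix $\bar d,\Lambda,\gamma$. There are constants $K,\Gamma,C$ such that, for $n\ge CV/\ln(e+V)$, each of the following holds with probability at least $2/3$.*

*(a) If $P=\sum_{j=1}^{\bar d}\pi_j\mu_j$ is a mixture of $(j,V)$-regular distributions, then $\max_j|T_j-\pi_j|\le\gamma$.*

*(b) Let $\mu$ be $(d,V)$-regular with unknown $r_0$, and let $\mathrm{TV}(P,\mu)\le1/2-\gamma$. Try the radii $2^i$, $|i|\le n^{1/4}$, in increasing order, and return the first $j$ with $T_j>1/2$. If one of these radii lies in $[r_0/16,r_0/8]$, the result is $d$.*

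*For $\gamma\le1/3$ and large $V$, every estimator achieving (a) needs at least $cV/\ln V$ samples. This is so even for mixtures of uniform distributions on circles and two-dimensional tori of a fixed size in $\mathbb R^4$, each of weight at least $1/V$.*

## 4. Proofs

The theorems rest on four lemmas, which are proved in Appendices A–D. The upper bound in (7) is proved in Appendix E. Throughout, $c$ and $C$ are positive constants that depend only on $\bar d,\Lambda,\gamma$ and may change from line to line.

The first lemma says that outliers cannot spoil many neighborhoods besides their own.

**Lemma 1.** *For $\xi\in(0,1]$ there is $A=A(\bar d,\Lambda,\xi)\ge1$ with the following property. Let $\mu$ be $(d,V)$-regular, let $\mathrm{TV}(P,\mu)\le\varepsilon$, and let $\mathcal R$ be a set of at most four radii in $(0,r_0/4]$. Then there is a set $G$ with $P(G)\ge1-(1+\xi)\varepsilon$ such that, for $x\in G$ and $s\le t$ in $\mathcal R$,*
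$$A^{-1}(s/t)^d\le\frac{P(B(x,s))}{P(B(x,t))}\le A(s/t)^d,\qquad P(B(x,s))\ge\frac{(s/r_0)^d}{AV}.$$

Note that $A$ does not depend on the radii. The second lemma describes the mean weight $h(\theta)=\mathbb E\,g(N)$, where $N$ is Poisson$(\theta)$.

**Lemma 2.** *For all $m$ and all $\theta\ge0$,*
$$|g(m)|\le2e^L,\qquad\frac{L\theta}{40+L\theta}\le h(\theta)\le1.$$

Put $\theta(x)=nP(B(x,r))$ and $\Theta(x)=nP(B(x,2r))$. Let $q(x,J)$ be the probability that $\rho(x,Y)/r\in J$ when $Y\sim P(\cdot\mid B(x,r))$. Inside integrals we write $h$ for $h(\theta(x))$. Conditioning on $N_k(x)$ gives $\mathbb E\,\sigma_k(x,J)=h\,q(x,J)$. By independence of the batches,
$$\bar U(J):=\mathbb E[U(J)\mid\mathcal Z]=\int w\,h^Kq(\cdot,J)^K\,dP.\tag{8}$$

The third lemma shows that screening controls the variance, whatever the outliers look like.

**Lemma 3.** *For every $P$ and $r$, and every $x$ with $\theta(x)>0$, we have $\mathbb P(w(x)=0)\le\Theta(x)/(\Gamma\theta(x))$. Moreover,*
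$$\mathbb E\big(U(J)-\bar U(J)\big)^2\le C_{K,\Gamma}\,\frac{e^{4KL}}n\int h\,dP.$$

**Averaging.** Take $A$ from Lemma 1 with $\xi=1$, and set $R=(9A)^2$ and $\Gamma=200\cdot2^{\bar d}A$. Let $G$ correspond to the radii $r/R,r,2r$, and put $S=\int_Gh\,dP$. For $\varepsilon\le1/4$, Lemmas 1 and 2 give
$$S\ge c\min(1,Ln/V).$$

Suppose that $n$ is at least a large multiple of the right side of (6). Then $n\ge\sqrt V$, so
$$L\ge c\ln(e+\varepsilon n)\ge c\ln(e+\varepsilon^2V).$$
It follows that $Ln/V$ exceeds a large multiple of both $\varepsilon$ and $1/n$. Hence, for any prescribed constant $C_*$, we can ensure
$$S\ge C_*(\varepsilon+1/n)\tag{9}$$
for all $\varepsilon$ below a constant $\varepsilon_0$.

On $G$ we have $\Theta/\theta\le2^dA$, so $\mathbb P(w(x)=0)\le1/200$. By Markov's inequality, $\int_Gwh\,dP\ge S/2$ with probability at least 0.99.

The complement of $G$ contributes at most $2\varepsilon$ to (8). Since $e^{4L}\le C(1+\varepsilon n)$, Lemma 3 bounds the mean squared fluctuation by $C(\varepsilon+1/n)(S+2\varepsilon)$. For large $C_*$, Chebyshev's inequality therefore gives, with probability at least 0.9,
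$$\Big|U(J)-\int_Gwh\,q(\cdot,J)\,dP\Big|\le\frac{R^{-\bar d}}{4A}\,S\qquad\text{for }J=[0,1]\text{ and }J=[0,1/R].\tag{10}$$

On $G$ we have $q(x,[0,1/R])\in[R^{-d}/A,\,AR^{-d}]$. Thus
$$\frac S4\le U([0,1])\le2S,\qquad\frac{R^{-d}S}{4A}\le U([0,1/R])\le2AR^{-d}S.$$
The ratio in (4) is within a factor $8A<\sqrt R$ of $R^d$, so $\hat d_{\rm avg}=d$. This proves the upper bound in (6) for $\varepsilon\le\varepsilon_0$.

**Voting.** Let $\mathrm{TV}(P,\mu)\le\varepsilon\le1$ and $r\le r_0/8$. Take $\xi=\gamma/(10\bar d)$ in Lemma 1, with the radii $u_{d-1}r,\ u_dr,\ r,\ 2r$. Then $P(G)\ge1-\varepsilon-\xi$. By (8),
$$\bar T_j:=\mathbb E[T_j\mid\mathcal Z]=\int w\,h^K\psi_j\,dP,\qquad\psi_j(x)=q(x,(u_{j-1},1])^K-q(x,(u_j,1])^K.$$
The $\psi_j$ are nonnegative and sum to at most one, and the same is true of the $\bar T_j$. On $G$,
$$\psi_d\ge1-AKu_{d-1}^d-e^{-Ku_d^d/A}=1-AK^{-1/(2d-1)}-\exp\big(-K^{1/(2d+1)}/A\big).$$
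Fix $K$ so that this is at least $1-\xi$ for all $d\le\bar d$. Whatever the pilot batch is,
$$\bar T_j\le\varepsilon+2\xi\qquad(j\ne d).\tag{11}$$

Now suppose also that $r\ge r_0/16$ and $n\ge CV/\ln(e+V)$ with $C$ large. Since $L\ge c\ln(e+n)$, the quantity $L\theta(x)\ge cLn/V$ is as large as we wish on $G$. Lemma 2 then gives $h^K\ge1-\xi$ there.

Take $\Gamma=100\bar d\,2^{\bar d}A/\xi$. By Lemma 3 and Markov's inequality, $\int_G(1-w)\,dP\le\xi$ with probability at least $1-1/(100\bar d)$. On this event
$$\bar T_d\ge P(G)-3\xi\ge1-\varepsilon-4\xi.\tag{12}$$

Finally, $e^{4KL}\le C\sqrt n$, so Lemma 3 gives $\mathbb E(T_j-\bar T_j)^2\le Cn^{-1/2}$. With probability at least $1-Cn^{-1/4}$, we thus have $|T_j-\bar T_j|\le\xi$ for all $j$, simultaneously at any $3n^{1/4}$ prescribed radii.

If $\varepsilon\le1/2-\gamma$, then by (11) no wrong candidate reaches $1/2$ at any of these radii up to $r_0/8$. By (12), the right one exceeds $1/2$ at a radius in $[r_0/16,r_0/8]$. This proves Theorem 2(b) and the upper bound in (6) for $\varepsilon\ge\varepsilon_0$.

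For Theorem 2(a), note that $\mathrm{TV}(P,\mu_j)\le1-\pi_j$. So (12) gives $\bar T_j\ge\pi_j-4\xi$ for every $j$. As $\sum_j\bar T_j\le1$, also $\bar T_j\le\pi_j+4\bar d\xi$. Hence $|T_j-\pi_j|\le\gamma$.

**A random manifold.** We turn to the lower bounds. Fix $d$ and an even integer $m\ge8$. Embed the flat torus $(\mathbb R/m\mathbb Z)\times(\mathbb R/\mathbb Z)\times(\mathbb R/\mathbb Z)^{d-1}$, with coordinates $(t,\varphi,y)$, in $\mathbb R^{2d+2}$ as a product of round circles. Let $\mu_0$ be its uniform distribution. It has dimension $d+1$.

Let $\omega_i$, $i\in\mathbb Z/m\mathbb Z$, be independent and uniform on $\mathbb R/\mathbb Z$, and let $\Delta_i\in[0,1)$ represent $\omega_{i+1}-\omega_i$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals 0 near 0, equals 1 near 1, and has $|\chi'|\le\sqrt3$. Put
$$\varphi_\omega(i+s)=\omega_i+\chi(s)\Delta_i\qquad(0\le s<1).$$
Let $\mu_2$ be the law of $(t,\varphi_\omega(t),y)$ for uniform $(t,y)$. It lives on a smooth connected $d$-manifold, and its density is within a factor 2 of uniform. Since $\omega_i$ and $\Delta_i$ are independent, each $\varphi_\omega(t)$ is uniform. Therefore $\mathbb E\mu_2=\mu_0$.

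Both manifolds are parametrized by flat tori. The parametrizations have bounded second derivatives, and each chord is at least $2/\pi$ times the distance between its parameters. Hence $\operatorname{dist}(x'-x,T_xM)\le C\|x'-x\|^2$ on either manifold $M$. By Federer (1959, Theorem 4.18), this inequality implies that the reach is at least $1/(2C)$. After a fixed dilation, both distributions belong to $\mathcal M(V)$ for a suitable $m\asymp V$.

Call the sets $\{i\le t<i+1\}$ *slabs*. A sample point is *lonely* if no other sample point lies in its slab or an adjacent one. Consider $n$ draws from $\mu_2$, with $\omega$ random. Given their $t$ and $y$ coordinates, the $\varphi$ coordinates of the lonely points depend on disjoint pairs of the $\omega_i$. They are therefore independent and uniform. The expected number of points that are not lonely is at most $3n^2/m$.

If $n\le\sqrt m/10$, the law of the sample is thus within total variation 0.03 of $\mu_0^{\otimes n}$. This gives the lower bound $c\sqrt V$ in all three models.

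If $n\le\varepsilon m/100$, then with probability at least 0.97 at most $\varepsilon n$ points are not lonely. An adaptive adversary can redraw their $\varphi$ coordinates uniformly, and again the law is within 0.03 of $\mu_0^{\otimes n}$. This proves the lower bound in (7).

**Hiding the manifold without seeing the sample.** For a random finite measure $\Xi$, let $\mathrm{Cox}(\Xi)$ be the law of a point process that, given $\Xi$, is Poisson with intensity $\Xi$. The last lemma says that a little extra mass, placed in rare heavy clusters, makes a random patch look like its mean.

**Lemma 4.** *Let $\ell\ge2$ and $0<\lambda\le1/(32\ell)$. There is a random triple $(a,b,v)$ with the following properties, where $C$ is universal.*

*(i) Either $(a,b,v)=(\lambda,0,0)$ or $\min(a,b,v)\ge2\lambda$.*

*(ii) $\mathbb E[a+b+v-\lambda]\le C\lambda^2\ell$.*

*(iii) Let $\nu$ be a random probability measure with mean $\bar\nu$, independent of the triple, and let $\tilde\nu$ be a fixed probability measure. Then*
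$$\mathrm{TV}\big(\mathrm{Cox}(a\nu+b\bar\nu+v\tilde\nu),\ \mathrm{Cox}(b\nu+a\bar\nu+v\tilde\nu)\big)\le C(\lambda\ell)^2e^{-\ell/2}.$$

Adjacent patches of our manifold are dependent, so we apply the lemma in two rounds. Let $\mu_1=\mathbb E[\mu_2\mid\omega_i,\ i\text{ even}]$. For $k=0,1,2$, let $\nu_j^k$ be $\mu_k$ conditioned on $\{j-1\le t<j+1\}$. These measures have three properties.

- For odd $j$, the measure $\nu_j^2$ depends only on $\omega_{j-1},\omega_j,\omega_{j+1}$. Given the even $\omega_i$, these measures are independent, with means $\nu_j^1$.
- For even $j$, the measure $\nu_j^1$ depends only on $\omega_j$ and has mean $\nu_j^0$.
- For each $k$, $\sum_{j\text{ odd}}\nu_j^k=\sum_{j\text{ even}}\nu_j^k=\frac m2\mu_k$.

Let $\varepsilon>0$. Take $\ell=2\ln(e+\varepsilon^2m)$ and $\lambda=c_1\varepsilon/\ell$, with $c_1$ a small constant. Let $(a_j,b_j,v_j)$ be independent copies of the triple, independent of $\omega$. Put $\tilde\nu_j=(\nu^0_{j-1}+\nu^0_{j+1})/2$ and define
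$$\Xi_2=\sum_{j\text{ odd}}(a_j\nu_j^2+b_j\nu_j^1)+\sum_{j\text{ even}}\big((a_j-\lambda)\nu_j^1+b_j\nu_j^0\big)+\sum_jv_j\tilde\nu_j.$$
By (i), $\Xi_2\ge\frac{m\lambda}2\mu_2$.

In the first round we exchange $a_j$ and $b_j$ for all odd $j$. By the third property, the result can be written as
$$\Xi_1=\sum_{j\text{ odd}}\big(b_j\nu_j^2+(a_j-\lambda)\nu_j^1\big)+\sum_{j\text{ even}}(a_j\nu_j^1+b_j\nu_j^0)+\sum_jv_j\tilde\nu_j.$$
Condition on the even $\omega_j$ and the even triples. The odd indices then contribute independent processes, and (iii) applies to each. Hence
$$\mathrm{TV}(\mathrm{Cox}(\Xi_2),\mathrm{Cox}(\Xi_1))\le Cm(\lambda\ell)^2e^{-\ell/2}\le Cc_1^2.$$

Call an odd index *exceptional* if its triple is not $(\lambda,0,0)$. Call an even index *free* if neither of its neighbors is exceptional. In the second round we obtain $\Xi_0$ from $\Xi_1$ by exchanging $a_j$ and $b_j$ at the free indices.

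Condition on the odd triples, and on the triples and the $\omega_j$ at all indices that are not free. The first sum in $\Xi_1$ has nonzero terms only at exceptional indices, so it is now fixed. The free indices contribute independent processes, and (iii) again applies to each. For small $c_1$ we conclude that
$$\mathrm{TV}(\mathrm{Cox}(\Xi_2),\mathrm{Cox}(\Xi_0))\le Cc_1^2\le0.1.\tag{13}$$

We also have $\Xi_0\ge\lambda\sum_{j\text{ even}}\nu_j^0=\frac{m\lambda}2\mu_0$. Indeed, at a free index $\nu_j^0$ has coefficient $a_j\ge\lambda$. Any other even index receives the coefficient $v_{j'}/2\ge\lambda$ from an exceptional neighbor $j'$.

Both $\Xi_2$ and $\Xi_0$ have total mass
$$\frac{m\lambda}2+\sum_j(a_j+b_j+v_j-\lambda).$$
By (ii) and Markov's inequality, for small $c_1$ this is at most $(1+\varepsilon)m\lambda/2$ with probability at least 0.99. On that event the normalized measures dominate $(1-\varepsilon)\mu_2$ and $(1-\varepsilon)\mu_0$, respectively. So they are Huber contaminations of members of $\mathcal M(V)$ of dimensions $d$ and $d+1$.

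We may assume that $m\lambda$ exceeds a large constant, since otherwise the bound $c\sqrt V$ already gives the lower bound in (6). Let $n\le m\lambda/4$. Each process has at least $n$ points with probability at least 0.99. Given the intensity, $n$ of its points chosen at random form an i.i.d. sample from the normalized intensity. An estimator that is right with probability $2/3$ on such samples would force the distance in (13) to be at least $1/3-0.04$, a contradiction. Therefore
$$n^*(V,\varepsilon)>\frac{m\lambda}4\ge\frac{c\,\varepsilon V}{\ln(e+\varepsilon^2V)}.$$

For the last claim of Theorem 2, one round suffices. Take $m$ well separated congruent flat tori in $\mathbb R^4$. Let $\bar\nu_j=\tilde\nu_j$ be uniform on the $j$th torus, and let $\nu_j$ be uniform on an independent random meridian of it. Compare $\sum_j(a_j\nu_j+(b_j+v_j)\bar\nu_j)$ with the measure obtained by exchanging all $a_j$ and $b_j$, using $\varepsilon=1/10$. The two processes are again within 0.1 in total variation. With probability at least 0.99, every circle or torus present has weight at least $1/(2m)$, and the circles carry at least $9/10$ of the mass in one case and at most $1/10$ in the other. Taking $m=\lfloor V/2\rfloor$ and arguing as above finishes the proof. ∎

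## 5. Conclusions

For outliers, the question of Farahmand et al. has a sharp answer. Dimension estimation remains possible and manifold-adaptive at every contamination level below one half, and its cost is given by (6) or (7). Suitably weighted versions of their two ways of combining local information attain (6): averaging when outliers are few, and voting when they are many.

Our bounds match in $V$, $\varepsilon$ and $D$. They do not match in $\bar d$ or $\gamma$. The constants in the upper bounds are large, and we have not tested the estimators experimentally. It remains open how the cost grows as $\varepsilon$ approaches one half, and what happens when outliers are combined with additive noise comparable to the reach.

## A. Proof of Lemma 1

Let $s\le r_0/4$. Call a subset of $\operatorname{supp}\mu$ *$s$-sparse* if its pairwise distances exceed $s/2$. The balls of radius $s/4$ around its points are disjoint, so it has at most $\Lambda V(4r_0/s)^d$ points. If one of its points $x$ lies in $B(z,3s/2)$, then
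$$B(x,s/4)\subset B(z,7s/4)\subset B(x,13s/4).$$
By Assumption 1, the smallest of these balls has at least a fraction $1/C_0$ of the mass of the middle one, where $C_0=\Lambda13^{\bar d}$. Hence any ball of radius $3s/2$ contains at most $C_0$ points of the set.

Let $\nu=P\wedge\mu$ be the common part of the two measures. It has mass at least $1-\varepsilon$, and $P-\nu$ and $\mu-\nu$ have mass at most $\varepsilon$. For $\kappa>1$ define the following subsets of $\operatorname{supp}\mu$:
$$E_-=\{x:P(B(x,s))<\mu(B(x,s))/\kappa\},\qquad E_+=\{x:P(B(x,s))>\kappa\,\mu(B(x,s))\}.$$
In either set choose a maximal $s$-sparse subset $\{x_i\}$. The balls $B_i=B(x_i,s)$ cover that set, and no point lies in more than $C_0$ of them.

For $E_-$ we have $\kappa\nu(B_i)\le\mu(B_i)$, so $\nu(B_i)\le(\mu-\nu)(B_i)/(\kappa-1)$. For $E_+$ we have $\kappa\nu(B_i)\le P(B_i)$, so $\nu(B_i)\le(P-\nu)(B_i)/(\kappa-1)$. Summing gives $\nu(E_\pm)\le C_0\varepsilon/(\kappa-1)$.

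Take $\kappa=1+8C_0/\xi$. Let $G$ be $\operatorname{supp}\mu$ with the sets $E_\pm$ removed for all $s\in\mathcal R$. Then $P(G)\ge\nu(G)\ge1-(1+\xi)\varepsilon$. On $G$, Assumption 1 gives the claimed inequalities with $A=\Lambda\kappa^2$. ∎

## B. Proof of Lemma 2

Taylor's formula gives $h(\theta)=1-e^{-\theta}p(\theta)$. For $L=1$ we have $p=1$ and the claims are immediate, so let $L\ge3$.

The roots $\theta_k=4L\sin^2(k\pi/L)$ satisfy $\theta_k=\theta_{L-k}$. Since $L$ is odd, $p$ is a square, and so $h\le1$. The classical product formulas for the sine give
$$p(4L\sin^2\phi)=\Big(\frac{\sin L\phi}{L\sin\phi}\Big)^2,\qquad\prod_{k=1}^{L-1}\theta_k=L^{L+1}.\tag{14}$$

For $0<\theta\le4L$, the first identity yields $p(\theta)\le4/(L\theta)$. For $\theta>4L$, the second yields $p(\theta)\le(\theta/L)^L/(L\theta)\le e^\theta/(L\theta)$. Thus, when $L\theta\ge16$,
$$e^{-\theta}p(\theta)\le\frac4{L\theta}\le\frac{40}{40+L\theta}.$$

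The smallest root lies in $[16/L,40/L]$. When $L\theta\le16$, all factors in (2) therefore lie in $[0,1]$, and $p(\theta)\le1-L\theta/40\le40/(40+L\theta)$. This proves the lower bound on $h$.

The coefficients $p_m$ of $p$ alternate in sign, so $\sum_m|p_m|L^m=p(-L)$. Put $\phi=iy$ in (14), where $\sinh y=1/2$ and hence $y<1/2$. Since $\sinh Ly\le Le^{(L-1)y}\sinh y$, we get $p(-L)\le e^L$. For $m<L$ it follows that $|p^{(m)}(0)|=m!\,|p_m|\le e^L$. Higher derivatives vanish, so $|g(m)|\le2e^L$ for all $m$. ∎

## C. Proof of Lemma 3

Let $Z_1$ and $Z_2$ be the pilot counts in $B(x,r)$ and $B(x,2r)$. Given $Z_2$, the count $Z_1$ is binomial with success probability $\theta/\Theta$. Therefore
$$\mathbb E\frac{Z_2}{Z_1+1}\le\frac\Theta\theta,\qquad\mathbb E\frac{Z_1+1}{Z_2+1}\le\frac{\theta+1}{\Theta}.$$
The first inequality and Markov's inequality give the first claim. If $w(x)=1$, then $Z_2+1\le(\Gamma+1)(Z_1+1)$. So the second inequality gives
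$$\Theta(x)\,\mathbb E\,w(x)\le(\Gamma+1)(1+\theta(x)).\tag{15}$$

Now condition on $\mathcal Z$. Let $F(x)=\prod_k\sigma_k(x,J)$, $H=\int wF\,dP$ and $\bar g=2e^L$. We have $|F|\le\bar g^K$, and $F(x)=0$ unless $N_1(x)\ge1$. Given the neighbor batches, $U(J)$ is an average of $n$ i.i.d. terms with mean $H$. Hence
$$\mathbb E(U(J)-H)^2\le\frac{\bar g^{2K}}n\int\min(1,\theta)\,dP.\tag{16}$$

It remains to bound the variance of $H$, whose mean is $\bar U(J)$. We use the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). For a square-integrable function of a Poisson process, it bounds the variance by the integral, against the intensity, of the expected squared change caused by adding one point. We regard the $K$ batches as one process.

Add a point $y$ to $\mathcal Y_k$. This affects $\sigma_k(x,J)$ only if $x\in B(y,r)$. The change is at most $1/(N_k(x)+1)$ if $N_k(x)\ge L$, and at most $2\bar g$ otherwise. So $F(x)$ changes by at most $2L\bar g^K/(N_k(x)+1)$. Also
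$$\mathbb E(N_k(x)+1)^{-2}\le\min(1,2/\theta^2)\le8/(1+\theta)^2.$$

For $x\in B(y,r)$ we have $P(B(y,r))\le\Theta(x)/n$. By the Cauchy–Schwarz inequality, the expected squared change in $H$ is at most
$$\frac{32L^2\bar g^{2K}}n\int_{B(y,r)}\frac{w\,\Theta}{(1+\theta)^2}\,dP.$$
Integrating against $nP(dy)$ and summing over $k$ gives
$$\operatorname{Var}(H\mid\mathcal Z)\le\frac{32KL^2\bar g^{2K}}n\int\frac{w\,\Theta\,\theta}{(1+\theta)^2}\,dP.$$

Average over $\mathcal Z$ using (15), and add (16). The lemma follows because $L^2\bar g^{2K}\le4^Ke^{4KL}$ and, by Lemma 2, $\min(1,\theta)\le41\,h(\theta)$. ∎

## D. Proof of Lemma 4

Call $f(s)=e^{-s}\sum_{j\ge0}f_js^j/j!$ a *Poisson transform* if all $f_j\in[0,1]$. We first recover the behavior of such a function near zero from its values at the points $s_k=(k+\frac12)^2/\ell$, $k\ge0$. The tool is a windowed form of the classical sampling series. All constants here are universal.

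The function $F(z)=f(z^2/\ell)$ is even and entire. Since $|f(s)|\le e^{|s|-\operatorname{Re}s}$, it satisfies $|F(z)|\le\exp(2(\operatorname{Im}z)^2/\ell)$. Let $W(z)=(\sin(z/4)/(z/4))^4$. For $|z|\le1/4$, integrate
$$u\mapsto\frac{F(u)\,W(u-z)\cos\pi z}{(u-z)\cos\pi u}$$
around the rectangle $|\operatorname{Re}u|\le N$, $|\operatorname{Im}u|\le\ell/2$, and let the integer $N$ tend to infinity.

The contribution of the vertical sides vanishes in the limit. On the horizontal sides,
$$|F(u)|\le e^{\ell/2},\qquad|W(u-z)|\le Ce^{\ell/2}|u-z|^{-4},\qquad|\cos\pi u|\ge ce^{\pi\ell/2}.$$
As $\pi/2-1>1/2$, the residue theorem gives
$$\Big|F(z)-\sum_{x\in\mathbb Z+1/2}c_x(z)F(x)\Big|\le Ce^{-\ell/2},\qquad c_x(z)=\frac{W(x-z)\cos\pi z}{\pi(x-z)\sin\pi x}.$$

Here $|c_x(z)|\le C|x|^{-5}$ and $c_{-x}(z)=c_x(-z)$. Pairing $x$ with $-x$ produces even functions of $z$, that is, analytic functions $A_k$ of $\zeta=z^2$. They do not depend on $f$, and for $|\zeta|\le1/16$,
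$$\Big|f(\zeta/\ell)-\sum_{k\ge0}A_k(\zeta)f(s_k)\Big|\le Ce^{-\ell/2},\qquad|A_k(\zeta)|\le C(k+1)^{-5}.$$

Put
$$\alpha_k=A_k(0),\qquad\beta_k=A_k(\lambda\ell)-A_k(0)-\lambda\ell A_k'(0),\qquad\eta=(\lambda\ell)^2e^{-\ell/2}.$$
Since $\lambda\ell\le1/32$, Cauchy's estimates apply both to the $A_k$ and to the error term. They give $|\beta_k|\le C(\lambda\ell)^2(k+1)^{-5}$ and
$$f(0)=\sum_k\alpha_kf(s_k)+O(e^{-\ell/2}),\tag{17}$$
$$f(\lambda)-f(0)-\lambda f'(0)=\sum_k\beta_kf(s_k)+O(\eta).\tag{18}$$

Define the signed measure $\tau=\sum_{i,j,k}\beta_i\alpha_j\alpha_k\,\delta_{(s_i,s_j,s_k)}$, with positive and negative parts $\tau_+$ and $\tau_-$. Let a star denote the exchange of the first two coordinates. The law of the triple is the normalization of
$$\delta_{(\lambda,0,0)}+\tau_-+\tau_+^*.\tag{19}$$
Property (i) holds because $s_k\ge1/(4\ell)\ge2\lambda$. Property (ii) holds because (19) has mass at least one and $\int(a+b+v)\,d|\tau|\le C(\lambda\ell)^2/\ell$.

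For (iii), fix an event. For fixed numbers $a,b,v$, let $f(a,b,v)$ be its probability under $\mathrm{Cox}(a\nu+b\bar\nu+v\tilde\nu)$. This is a Poisson transform in each variable separately. Apply (18) in the first variable and then (17) in each of the other two:
$$f(\lambda,0,0)-f(0,0,0)-\lambda\,\partial_af(0,0,0)=\int f\,d\tau+O(\eta).$$
The same holds for $f^*(a,b,v)=f(b,a,v)$.

A single draw from the random measure $\nu$ has law $\bar\nu$, so $\partial_af=\partial_af^*$ at the origin. Subtracting the two identities gives
$$\int(f-f^*)\,d(\delta_{(\lambda,0,0)}-\tau)=O(\eta).$$
The function $f-f^*$ changes sign under the exchange, so the left side equals its integral against (19). Hence $|\mathbb Ef(a,b,v)-\mathbb Ef(b,a,v)|\le C\eta$, uniformly over events. ∎

## E. The Upper Bound in the Adaptive Model

Let $n'$ be the total sample size. By *cells at scale $s$* we mean the Voronoi cells in $\operatorname{supp}\mu$ of a maximal $s$-sparse set. By Appendix A there are at most $\Lambda V(4r_0/s)^d$ cells, each has diameter at most $s$, and any ball of radius $s$ meets at most $C_0$ of them.

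**Small $\varepsilon$.** Use $\hat d_{\rm avg}$ with $L=1$, $w\equiv1$ and $n=\lfloor n'/300\rfloor$. For the clean sample, $P=\mu$ and we may take $G=\operatorname{supp}\mu$. The variance bound of Lemma 3 still holds, because $\Theta\le\Lambda2^d\theta$ replaces (15). Here
$$S=\int(1-e^{-\theta})\,d\mu\ge c\min(1,n/V).$$
So (9) holds when $n'\ge C(\sqrt V+\varepsilon V)$ and $\varepsilon$ is below a constant. In view of (10), it suffices to show that the adversary changes $U(J)$ by an arbitrarily small constant multiple of $S$ when $C_*$ is large.

Replacing centers changes $U(J)$ by at most $C\varepsilon$. Consider an unchanged center with $N$ clean neighbors. If $k$ insertions and deletions occur in its ball, its term changes by at most $2k/(N+1)$.

For a cell $Q$ at scale $r$, let $n_Q$ and $m_Q$ count the clean centers and the clean points of $\mathcal Y_1$ in it. Call $Q$ *crowded* if $n_Q-1\ge\kappa(m_Q+1)$, where $\kappa\ge1$. The expected number of centers in crowded cells is at most
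$$\frac1\kappa\sum_Q\mathbb E\frac{n_Q(n_Q-1)}{m_Q+1}\le\frac n\kappa\sum_Q\mu(Q)\big(1-e^{-n\mu(Q)}\big)\le\frac{nS}\kappa.$$
The term of each such center changes by at most one.

In any other cell every center has $N\ge m_Q$, so the quantities $1/(N+1)$ sum to at most $\kappa+1$. Each insertion or deletion affects at most $C_0$ cells. With probability at least 0.99, the total change is therefore at most $100S/\kappa+C\kappa\varepsilon$, whatever the adversary does. Choose $\kappa$ large and then $C_*$ large.

**$\varepsilon$ above a constant.** Now we may assume $n'\ge CV$ with $C$ large. Let $\hat\mu$ and $P$ be the empirical distributions before and after corruption. We run $\hat d_{\rm vote}$ on i.i.d. draws from $P$. Its analysis used only a set $G$ with $P(G)\ge1-\varepsilon-\xi$ on which the inequalities of Lemma 1 hold, so it suffices to find one.

The measure $\nu=P\wedge\hat\mu$ has mass at least $1-\varepsilon$ and lives on $\operatorname{supp}\mu$. For a radius $s$, define $E_\pm$ and their covering balls $B_i=B(x_i,s)$ as in Appendix A, comparing $P$ with $\mu$. Then $\nu(E_-)\le\sum_iP(B_i)\le C_0/\kappa$.

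The cells at scale $s$ that meet $E_+$ lie in the union of the corresponding balls $B(x_i,2s)$. This union has $\mu$-mass at most $\Lambda2^d\sum_i\mu(B_i)\le\Lambda2^dC_0/\kappa$. Hence
$$\nu(E_+)\le\frac{\Lambda2^dC_0}\kappa+\sum_Q|\hat\mu(Q)-\mu(Q)|.$$
The last sum does not depend on the adversary, and its expectation is at most $(\Lambda V(4r_0/s)^d/n')^{1/2}$.

First choose $\kappa$ large, which fixes $A=\Lambda\kappa^2$. Then choose $K$, which fixes the four radii, and finally take $n'/V$ large. With probability at least 0.99, the eight sets $E_\pm$ have total $\nu$-mass at most $\xi$. Their complement in $\operatorname{supp}\mu$ is the required set $G$. ∎

[^1]: The reach is the largest $\tau$ such that every point at distance less than $\tau$ from the manifold has a unique nearest point on it (Federer, 1959).

[^2]: By Markov's inequality, $100(K+2)n$ observations are enough to form the batches with probability at least 0.99. If they are not enough, the algorithm returns 1. Thus $n$ is the sample size up to a constant factor, and the proofs leave room for this extra failure probability.
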